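# The Asymptotic Gain of Private Side Information in PIR with Low Sub-packetization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Information Retrieval with Private Side Information (PIR-PSI), $N$ non-colluding servers store the same $K$ messages, each in $\mathbb F_q^L$. A user who knows $M$ messages retrieves another one while hiding all $M+1$ indices. For long messages, the optimal download per desired symbol is $\frac N{N-1}(1-N^{M-K})$. Erhili and Heidarzadeh attained this cost with $L=N-1$ when $N\ge M+1$, and left open the capacity for short messages when $N\le M$. We determine it asymptotically in $K$, for fixed $N$ and $M$ and under their assumption $N-1\mid L$. For fixed $L$ and $q$ with $q^L>2$, the optimal download over all schemes, linear or not, is $\frac N{N-1}(1-(\eta+o(1))N^{M-K})$, where $\eta=\eta(N,M)$ is the value of an explicit infinite linear program. For linear schemes, this formula continues to hold when $L=2^{o(K)}$ and $q$ grows arbitrarily. We show that $\eta=(N-1)/M$ for $N-1\le M\le 2N-3$, and that $\eta=\Theta(\sqrt{N/M})$ for all $M\ge N$. For two servers and one-bit messages, the constant is instead $2^{1-M}$.

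## I. Introduction

Private Information Retrieval (PIR) lets a user download one of $K$ messages from $N$ servers without any server learning which one [1]. Sun and Jafar [2] found its capacity using messages of length exponential in $K$. Without side information, short messages are well understood. Shah *et al.* [3] showed that a download of $N$ sub-packets suffices to retrieve $N-1$. The optimal worst-case download for every message length was found in [4]. Tian *et al.* [5] achieved the capacity, in expected download, with $N-1$ sub-packets. The minimum message size of capacity-achieving schemes under collusion was studied in [6].

Kadhe *et al.* [7] introduced PIR with Private Side Information (PIR-PSI), where the user already holds $M$ messages whose identities must also stay hidden. Chen *et al.* [8] proved that, for long messages over a large field, this is as good as removing $M$ messages from the dataset. To compare schemes, we define the *gain* $G$ of a scheme by

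$$\frac1{\text{rate}}=\frac N{N-1}\Big(1-\frac G{N^{K-M}}\Big).\tag{1}$$

The result of [8] is that $G\le1$, with equality for suitable $L$ and $q$ exponential in $K$. Ignoring the side information gives $G=N^{-M}$. Thus the entire benefit of side information is recorded in $G$.

Krishnan and Harshan [9] gave a binary scheme with $G=1/2$ for $N=M=2$, still with exponential sub-packetization. Erhili and Heidarzadeh [10] achieved $G=1$ with $N-1$ sub-packets over any field when $N\ge M+1$. For $N\le M$, they reported the capacity of two small instances and left the short-message capacity open. Running their scheme with only $N-1$ of the known messages gives $G=N^{N-1-M}$. To our knowledge, the published general bounds for short messages therefore differ by a factor exponential in $M-N$.

In this work, we close this gap as $K\to\infty$, for fixed $N$ and $M$ and for $N-1\mid L$. We give a scheme whose query distribution solves a linear program. We prove that its gain is asymptotically optimal among all schemes with a fixed message size, and among all linear schemes with sub-exponential message length. One-bit messages are an exception, which we also resolve.

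The main difficulty is the converse. The bounds in [5] and [6] extract structure from the equality conditions of the capacity bound. Those conditions fail in our setting, by amounts of the same order as the term we want to determine. We show instead that the information in a short answer about a few randomly chosen messages is, to leading order, a sum of nonnegative contributions from their subsets. These contributions form a feasible point of the same linear program.

## II. Problem Setup

We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and $X_T=(X_k)_{k\in T}$. Throughout, $N\ge2$, $1\le M<K$, and

$$\beta:=N-1,\qquad \kappa:=K-M.$$

Each server stores independent messages $X_1,\dots,X_K$, uniform on $\mathbb F_q^L$. The user knows $X_S$ and demands $X_W$, where $|S|=M$ and $W\notin S$. The pair $(W,S)$ is uniform and independent of the messages. The indices of the *interference messages* form the set $\mathcal I:=[K]\setminus(S\cup\{W\})$.

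The user sends a discrete query $Q_n$ to server $n$, which returns a function $A_n$ of $(Q_n,X_{[K]})$. Queries may depend on the side information, but $(Q_{[N]},X_S)$ must be independent of the other messages given $(W,S)$. There are two requirements.

- *Privacy:* $(Q_n,X_{[K]})$ is independent of $(W,S)$ for each $n$.
- *Recoverability:* $X_W$ is a function of $(W,S,Q_{[N]},X_S,A_{[N]})$.

This is the privacy condition of [8]. For queries that do not depend on message contents, it reduces to $I(W,S;Q_n)=0$. It implies that the law of $Q_n$ given $X_{[K]}$ depends only on $X_S$, for every $S$. Hence $Q_n$ is independent of the messages.

As in [10], the *rate* is $H(X_W)/\sum_nH(A_n|Q_n)$. A scheme is *linear* if, for each query, the answer is an $\mathbb F_q$-linear function of the messages. Let $G^*(K,L,q)$ and $G^*_{\rm lin}(K,L,q)$ be the suprema of the gain over all schemes and over linear schemes, respectively. By (1), they determine the corresponding capacities.

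## III. Main Results

For a sequence $x_0,x_1,\dots$, put

$$b_j:=\sum_{i=0}^M\binom Mi x_{i+j}.\tag{2}$$

Define $\eta(N,M)$ as the maximum of $x_0$ subject to

$$x_j\ge0,\qquad \beta b_j\le b_{j+1},\qquad b_j\le\beta^j\qquad\text{for all }j\ge0.\tag{3}$$

Since $x_j\le b_j\le\beta^j$, the maximum exists by compactness and is at most $1$.

**Theorem 1.** *Fix $N$, $M$, $L$, and $q$ with $N-1\mid L$. Then*

$$\lim_{K\to\infty}G^*(K,L,q)=\begin{cases}\eta(N,M)&\text{if }q^L>2,\\ 2^{1-M}&\text{if }q^L=2\text{ (and hence }N=2).\end{cases}$$

*For every $K$, a linear scheme with $N-1$ sub-packets has gain at least this limit.*

**Theorem 2.** *Fix $N$ and $M$. Let $L$ and $q$ depend on $K$, with $N-1\mid L$, $q^L>2$, and $\log L=o(K)$. Then $G^*_{\rm lin}(K,L,q)\to\eta(N,M)$.*

**Theorem 3.** *The value $\eta(N,M)$ is nonincreasing in $M$, and:*

*(a) $\eta(N,M)=1$ for $M\le N-1$.*

*(b) $\eta(N,M)=(N-1)/M$ for $N-1\le M\le2N-3$. Also, $\eta(2,2)=\eta(2,3)=1/2$.*

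*(c) For $M\ge N$,*

$$\sqrt{\frac N{13M}}\le\eta(N,M)\le\min\Big\{1-\frac1N,\ 4\sqrt{\frac NM}\Big\}.$$

Achievability is proved in Section IV, the converses in Sections V and VI, and Theorem 3 in Appendix B.

**Remark 1.** A gain $G$ gives the capacity formula of [8] with $M$ replaced by $M+\log_NG$. In the setting of Theorem 1 with $q^L>2$ and $M\ge N$, the side information is therefore worth $M-\frac12\log_N(M/N)+O(1)$ messages. With two servers and one-bit messages, it is asymptotically worth exactly one message, however large $M$ is.

**Remark 2.** By Theorem 2, a linear scheme cannot exceed the gain $\eta$ by a fixed amount unless $L$ is exponential in $K$, regardless of the field size.

**Remark 3.** The weights used in [10] are the solution of $x_1=\dots=x_M=0$ and $b_j=\beta^j$ for all $j$. Our scheme keeps their idea of weighting a query by its support size, together with the common-interference structure of [3], [5]. It also allows small supports, and it allows the demand to appear in all $N$ answers. A different linear program was used in [11] to construct multi-message PIR schemes.

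**Remark 4.** We do not determine the exact capacity at finite $K$ when $N\le M$. The case $N-1\nmid L$, nonlinear schemes with growing message size, and a closed form for $\eta$ in general also remain open.

## IV. An Asymptotically Optimal PIR-PSI Scheme

If $q^L=2$, the user draws a uniform even-weight vector $c\in\mathbb F_2^K$. It sends $c$ to one server and $c+e_W+e_s$ to the other, where $s\in S$ and $e_k$ is the $k$th unit vector. Each server returns the indicated sum. The two answers add up to $X_W+X_s$. Each query is a uniform even-weight vector and is zero with probability $2^{1-K}$, so the gain is $2^{1-M}$.

Now let $q^L>2$ and $\beta\mid L$, which together imply $q^L>N$. We view each message as a vector of $\beta$ sub-packets over $\mathbb F:=\mathbb F_{q^{L/\beta}}$. Appendix A gives an example.

Take an optimal solution of (3), and define a distribution $P$ on vectors $c=(c_1,\dots,c_K)\in(\mathbb F^\beta)^K$ as follows. Each $w$-subset of $[K]$ is the support of $c$ with probability $x_w/\zeta$. The entries on the support are independent uniform nonzero vectors. By Vandermonde's identity, the normalizing constant is

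$$\zeta=\sum_{w=0}^K\binom Kwx_w=\sum_{j=0}^\kappa\binom\kappa jb_j\le N^\kappa.\tag{4}$$

**Query Generation:** An *affine basis* of $\mathbb F^\beta$ is an ordered $N$-tuple of affinely independent points. Since $q^L>N$, translation gives affine bases that avoid $0$.

1. Draw $c_{\mathcal I}$ from its marginal under $P$, and let $j$ be its support size.
2. With probability $Nb_j/(b_j+b_{j+1})$, which is at most $1$ by (3), draw a uniform affine basis $(a_1,\dots,a_N)$ containing $0$. Otherwise, draw a uniform affine basis avoiding $0$.
3. For server $n$, use the entries $c_{\mathcal I}$ and $c_W=a_n$, and draw $c_S$ from $P$ conditioned on these entries.

**Answer Generation:** On receiving $c\ne0$, a server returns $\sum_k\langle c_k,X_k\rangle\in\mathbb F$. On receiving $c=0$, it returns nothing.

**Lemma 1.** *The scheme satisfies the privacy and recoverability conditions.*

*Proof:* Under $P$, given $c_{\mathcal I}$, the entry $c_W$ is zero with probability $b_j/(b_j+b_{j+1})$, and is otherwise uniform among nonzero vectors. Both families in Step 2 are invariant under permutations and invertible linear maps, so each $a_n$ has this same law. Hence each query has law $P$ for every $(W,S)$.

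After removing $X_S$, the user holds $\langle a_n,X_W\rangle+\sum_{k\in\mathcal I}\langle c_k,X_k\rangle$ for every $n$. These values determine $X_W$, because the vectors $a_n-a_1$ span $\mathbb F^\beta$. ∎

**Rate Calculation:** Each server sends $L/\beta$ uniform symbols, except with probability $x_0/\zeta$. By (4), the gain is $N^\kappa x_0/\zeta\ge\eta(N,M)$.

## V. Proof of Converse

Fix $N$ and $M$, and consider a sequence of schemes with $K\to\infty$. We assume either that $L$ and $q$ are fixed, or that the schemes are linear with $\log L=o(K)$. We may also assume that all gains are nonnegative. Set

$$\ell:=H(X_1)/\beta,\qquad\varepsilon:=\ell N^{-\kappa}.$$

Let $h(t)$ be the average of $H(A_n|Q_n,X_T)$ over all $n$ and all $t$-subsets $T\subseteq[K]$, and put $F(t):=(\ell-h(t))/\varepsilon$. Then $F$ is nondecreasing, $F(0)$ is the gain, and $F(K)=N^\kappa$.

Let $Z:=(W,S,Q_{[N]},X_S)$. Using an independent uniform permutation $\pi$, order $\mathcal I$ as $k_1,\dots,k_{\kappa-1}$, and let $V_t:=\{k_1,\dots,k_t\}$. All information quantities are conditioned on $\pi$. By privacy, given $S$, the sequence $(W,k_1,k_2,\dots)$ is a uniform ordering of $[K]\setminus S$ that is independent of $(Q_n,X_{[K]})$.

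For $0\le t<\kappa$, define the nonnegative quantities

$$\tau(t):=\sum_nH(A_n|Z,X_{V_t})-H(A_{[N]}|Z,X_{V_t}),$$

$$\delta(t):=\frac1N\sum_nH(A_{[N]}|A_n,Z,X_W,X_{V_t}).$$

These are the two slack terms in the converse recursion of [2], [8]. Recoverability gives

$$Nh(M+t)-\tau(t)=H(A_{[N]}|Z,X_{V_t})=\beta\ell+h(M+t+1)+\delta(t),$$

or equivalently,

$$\tau(t)+\delta(t)=\varepsilon\,[F(M+t+1)-NF(M+t)].\tag{5}$$

Hence $F(M+t)\le N^t$. The average of $I(A_n;X_W|Z)$ over $n$ is $\varepsilon[F(M+1)-F(M)]$. Using this and telescoping (5), we obtain

$$\tau(0),\ \delta(0),\ I(A_n;X_W|Z)=O(\varepsilon),\qquad\sum_{t<\kappa}N^{-t}\tau(t)\le N\varepsilon.\tag{6}$$

An *observation* is a function of $Y_0:=(Z,A_{[N]})$ that determines $(W,S)$. For $n\in[N]$, we use the observations

$$Y_n^-:=(W,S,Q_n,A_n),\qquad Y_n:=(Z,A_n),\qquad Y_n^+:=(Z,A_n,X_W).$$

Every observation $Y$ satisfies

$$I(Y;X_{V_t})\le I(Y_0;X_{V_t})\le Nh(M)-\beta\ell-h(M+t+1)\le N^{t+1}\varepsilon.\tag{7}$$

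We study the finite differences

$$\mu_j(Y):=\sum_{t=0}^j(-1)^{j-t}\binom jtI(Y;X_{V_t}).$$

**Lemma 2.** *For every fixed $j\ge1$ and every $n\in[N]$:*

*(i) $\mu_j(Y_n^-)\ge-o(\varepsilon)$.*

*(ii) $\mu_j(Y_n^+)=\mu_j(Y_0)+o(\varepsilon)$.*

*(iii) $\sum_{m=1}^N\mu_j(Y_m)\le\mu_j(Y_0)+o(\varepsilon)$.*

*Proof:* See Section VI. ∎

Let $x_j$ be the $j$th forward difference of $F$ at $0$, so that $x_0$ is the gain. Then $b_j$, defined by (2), is the $j$th forward difference of $F$ at $M$. For $j\ge1$, the averages over $n$ of $\mu_j(Y_n^-)$, $\mu_j(Y_n)$, and $\mu_j(Y_n^+)$ are $\varepsilon x_j$, $\varepsilon b_j$, and $\varepsilon(b_j+b_{j+1})$, respectively. Lemma 2 therefore gives

$$x_j\ge-o(1),\qquad b_{j+1}\ge\beta b_j-o(1).$$

For $j=0$, these follow from $F(0)\ge0$ and (5).

Each $x_j$ is bounded as $K$ grows. Starting from any subsequence, we can thus pass to one on which all $x_j$ converge. In the limit, $x_j\ge0$ and $b_j/\beta^j$ is nondecreasing. Moreover, $F(M+t)\le N^t$ gives

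$$\sum_{j=0}^t\binom tj\frac{\beta^j}{N^t}\cdot\frac{b_j}{\beta^j}\le1\qquad\text{for every }t.$$

Letting $t\to\infty$ shows that $\sup_jb_j/\beta^j\le1$. The limit satisfies (3), so $x_0\le\eta(N,M)$. This proves Theorem 2, and Theorem 1 for $q^L>2$.

One-bit messages obey an additional constraint.

**Lemma 3.** *If $N=2$ and $q^L=2$, then $b_{j+1}=b_j+o(1)$ for every fixed $j\ge1$.*

*Proof:* See Appendix C. ∎

In this case the limit has $b_j=b$ for all $j\ge1$, with $b_0\le b\le1$. Solving the recurrence (2) gives $x_w=2^{-M}b+(-1)^wc(w)$ for $w\ge1$, where $c$ is a polynomial of degree less than $M$. Since $0\le x_w\le1$, the polynomial is a constant $c\le2^{-M}b$. Then $b_0-b=x_0-(2^{-M}b+c)$, so $x_0\le2^{1-M}$. This completes the proof of Theorem 1.

## VI. Proof of Lemma 2

### A. Arbitrary Schemes with Fixed $L$ and $q$

We use natural logarithms. Constants, including those denoted by $C$, may depend on all fixed parameters but not on $K$. We write $p(\cdot)$ for probabilities conditioned on $Z$. For an observation $Y$, let $D_Y$ be the Kullback–Leibler divergence of the posterior law of $X_{\mathcal I}$ from the uniform law. Thus $D_Y$ is a function of $Y$.

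We first show that observations carrying much information are rare.

**Lemma 4.** *For each $\gamma>0$, both $J=D_{Y_0}$ and $J=-\ln p(A_n)$ satisfy $\mathbb E(|J-\ell|-\gamma)^+=O(\varepsilon)$. Also, every observation $Y$ satisfies*

$$\mathbb E(D_Y-\ell-1)^+=O(\varepsilon).\tag{8}$$

*Proof:* Define

$$\lambda=\ln\frac{p(A_{[N]})}{\prod_np(A_n)},\qquad\lambda_n=\ln\frac{p(A_n|X_W)}{p(A_n)},\qquad\lambda'_n=-\ln p(A_{[N]}|A_n,X_W).$$

If $\omega$ is any of these variables, then $\mathbb Ee^{-\omega}\le1$, and $\mathbb E\omega=O(\varepsilon)$ by (6). The function $\omega+e^{-\omega}-1$ is nonnegative, and is at least a positive multiple of $|\omega|$ when $|\omega|>\gamma$. Hence $\mathbb E[|\omega|\mathbf 1_{|\omega|>\gamma}]=O(\varepsilon)$ for every $\gamma>0$.

Given $Y_0$, the vector $X_{\mathcal I}$ is uniform on the values consistent with $X_W$ and the answers. Therefore

$$D_{Y_0}=-\ln p(A_{[N]}|X_W)=-\ln p(A_{[N]})-\beta\ell.$$

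It follows that $-\ln p(A_n)=D_{Y_0}-\lambda'_n+\lambda_n$. Summing over $n$ gives

$$\beta(D_{Y_0}-\ell)=\lambda+\sum_n(\lambda'_n-\lambda_n).$$

These two identities prove the first claim. Convexity gives $D_Y\le\mathbb E[D_{Y_0}|Y]$, and (8) follows from Jensen's inequality. ∎

Fix $t$ and an observation $Y$. For $T\subseteq[t]$, let $\rho_T$ be the posterior density of $(X_{k_i})_{i\in T}$ given $(Y,\pi)$, relative to the uniform law. We regard it as a function on $(\mathbb F_q^L)^t$. On this finite set, $\langle\cdot\rangle$ denotes the uniform average and $\|u\|^2=\langle u^2\rangle$. The Hoeffding decomposition [12], [13] is

$$\rho_T=\sum_{B\subseteq T}u_B,\qquad u_B:=\sum_{T'\subseteq B}(-1)^{|B\setminus T'|}\rho_{T'}.$$

The components $u_B$ are bounded and pairwise orthogonal, and $u_\emptyset=1$. Pinsker's inequality and (7) give

$$\mathbb E\|\rho_{[t]}-1\|^2=\sum_{B\ne\emptyset}\mathbb E\|u_B\|^2=O(\varepsilon).\tag{9}$$

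**Lemma 5.** *Let $B,B'\subseteq[t]$ with $B'\not\subseteq B$, and write $k_B=(k_i)_{i\in B}$. Then*

$$\mathbb E\big[\|u_{B'}\|^2\,\big|\,Y_0,k_B\big]\le CD_Y/K.\tag{10}$$

*Consequently, if $\xi$ is a bounded nonnegative function of $(Y_0,k_B)$ with $\mathbb E\xi=O(\varepsilon)$, then*

$$\mathbb E\big[\xi\|u_{B'}\|^2\big]=O(\varepsilon/K).\tag{11}$$

*Proof:* The conditional expectation depends on $Y_0$ only through the value $y$ of $Y$. The function $u_{B'}$ is an orthogonal component of $\rho_{B\cup B'}-\rho_B$. With $T=\{k_i:i\in B'\setminus B\}$, Pinsker's inequality gives

$$\|u_{B'}\|^2\le C\big[H(X_T)-H(X_T|X_{k_B},Y=y)\big].$$

By subadditivity of entropy, the sum of the bracket over pairwise disjoint choices of $T$ is at most $D_Y$. We can choose $\Omega(K)$ disjoint sets, each uniformly distributed given $k_B$. This proves (10). Finally, (8) gives $\mathbb E[\xi D_Y]=O(\varepsilon)$, which proves (11). ∎

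Let $\varphi(a)=(1+a)\ln(1+a)-a$ for $a>-1$, and $\varphi(a)=1$ for $a\le-1$. This function is continuous and nonnegative. Put $\psi(u):=\langle\varphi(u)\rangle$, so that $I(Y;X_{V_t})=\mathbb E\psi(\rho_{[t]}-1)$. For every $\gamma>0$ and all $a,a'$ in a bounded interval,

$$|\varphi(a)-\varphi(a')|\le\gamma(a^2+a'^2)+C_\gamma(a-a')^2.\tag{12}$$

Near the origin this follows from $\varphi'(a)=O(|a|)$, and elsewhere from uniform continuity. In particular, for bounded random functions $u,u'$ with mean-square norms $O(\varepsilon)$,

$$\mathbb E\|u-u'\|^2=o(\varepsilon)\quad\Longrightarrow\quad\mathbb E\psi(u)=\mathbb E\psi(u')+o(\varepsilon).\tag{13}$$

**Lemma 6.** *Let $u^Y$ denote the component $u_{[j]}$ for the observation $Y$. Then $\mu_j(Y)=\mathbb E\psi(u^Y)+o(\varepsilon)$.*

*Proof:* Consider the following continuous functions of the density $\rho=\rho_{[t]}$, where the sums run over nonempty subsets of $[t]$:

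$$\Phi(\rho):=\psi(\rho-1)-\sum_B\psi(u_B),\qquad\Pi(\rho):=\sum_{B\ne B'}\|u_B\|^2\|u_{B'}\|^2.$$

Of two distinct sets, one is not contained in the other. So (9) and (11) give

$$\mathbb E\,\Pi(\rho)=O(\varepsilon/K).\tag{14}$$

Since $\varphi(a)=a^2/2+O(|a|^3)$, orthogonality gives $\Phi(\rho)=O(\|\rho-1\|^3)$ near $\rho=1$. If $\Pi(\rho)=0$, then at most one nonconstant component is nonzero, so $\Phi(\rho)=0$. Hence, for every $\gamma>0$,

$$|\Phi(\rho)|\le\gamma\|\rho-1\|^2+C_\gamma\Pi(\rho).$$

Indeed, the first term suffices in an open neighborhood of $1$. Outside this neighborhood, the densities with $|\Phi(\rho)|\ge\gamma\|\rho-1\|^2$ form a compact set on which $\Pi$ is positive.

By (9) and (14), $\mathbb E\Phi(\rho)=o(\varepsilon)$. Since the ordering is uniform, this says that

$$I(Y;X_{V_t})=\sum_{i=1}^t\binom ti\mathbb E\psi(u_{[i]})+o(\varepsilon)$$

for every fixed $t$. Binomial inversion completes the proof. ∎

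*Proof of (i):* This follows from Lemma 6, since $\psi\ge0$.

*Proof of (ii):* We show more generally that

$$\mu_j(Y')=\mu_j(Y)+o(\varepsilon)\tag{15}$$

for any observations such that $Y'$ is a function of $Y$ and $H(Y|Y')=O(\varepsilon)$. By (6), this applies to $Y=Y_0$ and $Y'=Y_n^+$.

We have $u^{Y'}=\mathbb E[u^Y|Y',\pi]$. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $Y'$. Then

$$\mathbb E\|u^Y-u^{Y'}\|^2=\tfrac12\mathbb E\|u^Y-u^{\tilde Y}\|^2\le2\,\mathbb E\big[\mathbf 1_{Y\ne\tilde Y}\|u^Y\|^2\big]=2\,\mathbb E\big[\xi\|u^Y\|^2\big],$$

where $\xi=1-\mathbb P(Y|Y')$. Since $\mathbb E\xi\le H(Y|Y')$, the right side is $O(\varepsilon/K)$ by (11). Now apply (13) and Lemma 6.

*Proof of (iii):* Write $u_n=u^{Y_n}$ for $0\le n\le N$. For $n\ge1$,

$$u_n=\mathbb E[u_0|Y_n,\pi],\qquad\mathbb E[u_n|Z,\pi]=0.\tag{16}$$

We first claim that

$$\mathbb E\Big\langle\prod_{n\in R}u_n\Big\rangle=o(\varepsilon)\qquad\text{for }R\subseteq[N],\ |R|\ge2.\tag{17}$$

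Let $r$ be the law of $(Z,A_{[N]})$. Let $r'$ be the law with the same marginals on each $(Z,A_n)$, under which the answers are independent given $Z$. Under $r'$, the expectation in (17) is zero by (16). Also,

$$\sum(\sqrt r-\sqrt{r'})^2\le D(r\|r')=\tau(0)=O(\varepsilon),$$

and for every $\gamma>0$,

$$|r-r'|\le\gamma r+(1+\gamma^{-1})(\sqrt r-\sqrt{r'})^2.$$

The bracket in (17) is at most $C\sum_n\|u_n\|^2$ in absolute value. Averaging over $\pi$ and using (9) and (10), we bound the absolute value of the left side of (17) by

$$\gamma\,O(\varepsilon)+\frac{C_\gamma}K\sum_{n=1}^N\sum(\sqrt r-\sqrt{r'})^2D_{Y_n}.$$

Each inner sum is at most $(\ell+1)\tau(0)+2\,\mathbb E(D_{Y_n}-\ell-1)^+=O(\varepsilon)$, because $Y_n$ has the same law under $r$ and $r'$. This proves (17).

Next fix $\theta\in(0,1)$, and put $a_n=\theta u_n$ and $g_n=\ln(1+\max\{a_n,-\sqrt\theta\})$. Suppose that $a_n<-\sqrt\theta$ at some point, for some $0\le n\le N$. Since the posterior density is nonnegative, both $u_n$ and another nonconstant component of that density have norms bounded away from zero. By (14), this event has probability $o(\varepsilon)$.

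Outside this event, the following holds pointwise, with $n$ ranging over $[N]$:

$$\varphi(a_0)\ge\sum_n\varphi(a_n)+\sum_n(a_0-a_n)g_n-\Big[\prod_n(1+a_n)-1-\sum_na_n\Big].$$

This is a rearrangement of $y\ln(y/z)\ge y-z$, with $y=1+a_0$ and $z=\prod_n(1+a_n)$. All terms are bounded, including on the exceptional event. The middle sum has mean zero by (16), and the bracket has mean $o(\varepsilon)$ by (17). Hence

$$\sum_{n=1}^N\mathbb E\psi(\theta u_n)\le\mathbb E\psi(\theta u_0)+o(\varepsilon).$$

By (9) and (12), replacing $\theta$ by $1$ changes each term by at most $(\gamma+C_\gamma(1-\theta)^2)\,O(\varepsilon)$. We let $K\to\infty$, then $\theta\to1$, and then $\gamma\to0$. Lemma 6 now gives (iii). ∎

### B. Linear Schemes with $\log L=o(K)$

We now measure entropy in $q$-ary units. Constants do not depend on $K$, $L$, or $q$.

Given $Z$, let $U_n$ be the space of linear forms supplied by answer $n$ after deleting the terms in $X_S$, and let $U=\sum_nU_n$. For a space $\mathcal C$ of forms, let $\mathcal C[T]$ be the subspace involving only $X_T$. The function $T\mapsto\dim\mathcal C[T]$ is nondecreasing and supermodular. Put

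$$g_n(T):=\dim U_n[T]\quad(T\subseteq[K]\setminus S),\qquad f(T):=\dim U[T]\quad(T\subseteq\mathcal I).$$

Each observation $Y$ in Lemma 2 reveals a space $\mathcal C_Y$ of forms in $X_{\mathcal I}$, with $I(Y;X_{V_t})=\mathbb E\dim\mathcal C_Y[V_t]$. We have $\mathcal C_{Y_0}=U[\mathcal I]$ and $\mathcal C_{Y_n^-}\subseteq\mathcal C_{Y_n}=U_n[\mathcal I]$. The space $\mathcal C_{Y_n^+}$ is obtained from $U_n$ by deleting the terms in $X_W$. By recoverability, $U$ contains all forms in $X_W$, so $\mathcal C_{Y_n^+}\subseteq U[\mathcal I]$. Let $d_n$ be its codimension there. Then $\sum_n\mathbb Ed_n=N\delta(0)$.

For $T\subseteq\mathcal I$, let $\tau_Z(T)$ be the dimension of the kernel of the summation map

$$\bigoplus_nU_n/U_n[T]\longrightarrow U/U[T].\tag{18}$$

Then $\mathbb E\tau_Z(V_t)=\tau(t)$ and $\tau_Z(T)=\tau_Z(\emptyset)+f(T)-\sum_ng_n(T)$. Also, $g_n(T\cup\{W\})=g_n(\{W\})+\dim\mathcal C_{Y_n^+}[T]$. Define

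$$d:=\tau_Z(\emptyset)+\sum_n\big(d_n+g_n(\{W\})\big).$$

By (6), $\mathbb Ed=O(\varepsilon)$. For all $T\subseteq\mathcal I$, the preceding identities give

$$-d\le f(T)-\sum_ng_n(T)\le\tau_Z(T),\qquad|g_n(T\cup\{W\})-f(T)|\le d.\tag{19}$$

We will show that once a small set supports a form, enlarging the set rarely produces another. For uniformly random disjoint sets $T,T'$ of sizes $t,s$, define

$$J(t,s):=\sum_n\mathbb E\min\{g_n(T),\ g_n(T\cup T')-g_n(T)\},$$

$$J_0(t,s):=\mathbb E\min\{f(T),\ f(T\cup T')-f(T)\}.$$

The sets are drawn from $[K]\setminus S$ for $J$ and from $\mathcal I$ for $J_0$. By privacy, we may compute $J$ using any fixed positions in the ordering $(W,k_1,k_2,\dots)$.

**Step 1: An average bound on $J$.** Let $\omega(x)=x\log_2x$ and $a=\log_2(3NKL)$. On the integers in $[0,NKL]$, the function $\omega$ is nonnegative, nondecreasing, and $a$-Lipschitz. Take $T=V_t$ and $\Gamma=\sum_ng_n(T)$. The inequality $y\log_2(1/y)\ge\min\{y,1-y\}$ on $[0,1]$ gives

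$$\sum_n\min\{g_n(T),\ \Gamma-g_n(T)\}\le\omega(\Gamma)-\sum_n\omega(g_n(T)).$$

By (19), $\Gamma-2d\le g_n(T\cup\{W\})\le\Gamma+\tau_Z(T)+d$. Write $\Xi(t)=\sum_n\mathbb E\,\omega(g_n(T))$ for a uniform $t$-subset $T$ of $[K]\setminus S$. Taking $T'=\{W\}$, we obtain

$$J(t,1)\le\Xi(t+1)/N-\Xi(t)+N\tau(t)+O(a\varepsilon).$$

Multiply by $N^{-t}$ and sum over $t<\kappa$. Since $\Xi(\kappa)\le aNh(M)\le aN\ell$, telescoping and (6) give $\sum_tN^{-t}J(t,1)=O(a\varepsilon)$.

Adding the elements of $T'$ one at a time shows that $J(t,s)\le\sum_{i<s}J(t+i,1)$. Since $a=o(K)$, for fixed $s$ we have

$$\sum_{t\le K/2}N^{-t}J(t,s)=o(K\varepsilon).\tag{20}$$

**Step 2: A bound for each fixed size.** Fix $s$ and let $t\le K/2$. For disjoint $T,T'\subseteq\mathcal I$, restrict (18) to $\bigoplus_nU_n[T\cup T']/U_n[T]$, and let $\nu(T')$ be the dimension of the resulting kernel. Then

$$\sum_n\big[g_n(T\cup T')-g_n(T)\big]\le f(T\cup T')-f(T)+\nu(T').$$

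For pairwise disjoint choices of $T'$, these kernels are linearly independent, because they involve disjoint sets of messages once the terms in $X_T$ are deleted. Their dimensions thus sum to at most $\tau_Z(T)$. Hence $\mathbb E\nu(T')=O(\tau(t)/K)$, and (19) gives

$$J(t,s)\le J_0(t,s)+\mathbb Ed+O(\tau(t)/K).$$

The second part of (19), applied to $T$ and $T\cup T'$, gives

$$NJ_0(t,s)\le J(t+1,s)+2N\,\mathbb Ed.\tag{21}$$

Therefore $J(t+1,s)\ge NJ(t,s)-3N\,\mathbb Ed-O(\tau(t)/K)$. Iterating from a fixed $t_0$ and using (6), we get

$$N^{-t}J(t,s)\ge N^{-t_0}\big[J(t_0,s)-6\,\mathbb Ed\big]-O(\varepsilon/K)\qquad(t_0\le t\le K/2).$$

Comparison with (20) shows that $J(t_0,s)\le6\,\mathbb Ed+o(\varepsilon)$. By (21), for all fixed $t$ and $s$,

$$J_0(t,s)\le5\,\mathbb Ed+o(\varepsilon).\tag{22}$$

**Step 3: From $O(\varepsilon)$ to $o(\varepsilon)$.** The constant in (22) does not depend on $t$ or $s$. We use this to prove that, for random disjoint $T,T'\subseteq\mathcal I$ of fixed sizes $t\ge0$ and $s\ge1$,

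$$\mathbb E\min\{f(T)+d,\ f(T\cup T')-f(T)\}=o(\varepsilon).\tag{23}$$

Let $\xi=f(T)+d$, so that $\mathbb E\xi=O(\varepsilon)$ by (7). Fix $m$, draw disjoint $s$-sets $T_1,\dots,T_{2m}\subseteq\mathcal I\setminus T$, and put $y_i=\min\{\xi,\,f(T\cup T_i)-f(T)\}$. Apply the definition of $J_0$ to the sets $T\cup T_1\cup\dots\cup T_m$ and $T_{m+1}\cup\dots\cup T_{2m}$. Supermodularity gives

$$J_0(t+ms,ms)\ge\mathbb E\min\Big\{\sum_{i\le m}y_i,\ \sum_{i>m}y_i\Big\}=m\,\mathbb Ey_1-\tfrac12\,\mathbb E\Big|\sum_{i\le m}(y_i-y_{m+i})\Big|.$$

Swapping $T_i$ and $T_{m+i}$ independently for each $i$ preserves the distribution and gives the differences independent uniform signs. So the last expectation is at most $\sqrt m\,\mathbb E\xi$. By (22), $\limsup_K\mathbb Ey_1/\varepsilon=O(m^{-1/2})$. Since $m$ is arbitrary, (23) follows.

**Step 4: Conclusion.** Let $V=V_j$ and

$$\Delta:=\sum_{T\subsetneq V}\min\{f(T)+d,\ f(V)-f(T)\}.$$

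By (23), $\mathbb E\Delta=o(\varepsilon)$. For $\mathcal C\subseteq U[\mathcal I]$, put $\mu(\mathcal C)=\sum_{T\subseteq V}(-1)^{j-|T|}\dim\mathcal C[T]$. Then $\mu_j(Y)=\mathbb E\mu(\mathcal C_Y)$. Every realization falls into one of two cases.

In the first case, $f(V)-f(T)\le\Delta$ for some $T\subsetneq V$. Choose $k\in V\setminus T$. For each $T'\subseteq V\setminus\{k\}$, the quotient $\mathcal C[T'\cup\{k\}]/\mathcal C[T']$ embeds in $U[V]/U[V\setminus\{k\}]$, whose dimension is at most $\Delta$. Pairing $T'$ with $T'\cup\{k\}$ gives $|\mu(\mathcal C)|\le2^j\Delta$ for every $\mathcal C$.

In the second case, $f(T)+d\le\Delta$ for all $T\subsetneq V$. Then $|\mu(\mathcal C)-\dim\mathcal C[V]|\le2^j\Delta$ for every $\mathcal C$. Since $d\le\Delta$, we also have

$$0\le f(V)-\dim\mathcal C_{Y_n^+}[V]\le\Delta,\qquad\sum_ng_n(V)\le f(V)+\Delta.$$

In both cases, (i)–(iii) hold for the numbers $\mu(\mathcal C_Y)$ with error $O(\Delta)$. Taking expectations proves Lemma 2. ∎

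## Appendix A: An Illustrative Example

Let $N=2$, $M=3$, $L=1$, and $q=3$. Set $x_0=1/2$, set $x_w=1/4$ for odd $w\ge3$, and set all other $x_w$ to zero. Then $b_0=b_1=3/4$ and $b_j=1$ for $j\ge2$, so (3) holds. A query is zero with probability $2/(2^{K-1}-K+2)$, and the gain tends to $1/2$.

If the number of interference messages in the query is not one, exactly one server includes $X_W$ in its answer. If that number is one, the same happens with probability $6/7$. With the remaining probability, both servers include $X_W$, with the coefficients $1$ and $2$. This last option does not exist over $\mathbb F_2$. By Theorem 1, no scheme for one-bit messages, even a nonlinear one, has limiting gain above $1/4$ for these values of $N$ and $M$.

## Appendix B: Proof of Theorem 3

If $x$ is feasible for $M+1$, then $x'_w=x_w+x_{w+1}$ is feasible for $M$, with the same $b_j$ and with $x'_0\ge x_0$. This proves monotonicity.

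### A. Lower Bounds

Let $\beta\le M\le2\beta$ and $c=M-\beta$. Set $x_0=\beta/M$ and $x_1=\dots=x_M=0$, and define the remaining terms by

$$\sum_{s\ge0}x_{M+1+s}z^s=\frac{\beta^2}M\cdot\frac{1+cz}{(1-\beta z)(1+z)^M}.$$

The logarithm of the last fraction is

$$\sum_{k\ge1}\big[\beta^k+(-1)^k(M-c^k)\big]\frac{z^k}k.$$

The bracket is nonnegative for even $k$ because $c\le\beta$, and for odd $k$ because $\beta^k+c^k\ge\beta+c=M$. Exponentiating shows that all $x_w\ge0$. Multiplying the generating function by $(1+z)^M$ gives $b_1=\beta^2/M=\beta b_0$ and $b_j=\beta^j$ for $j\ge2$. Thus $\eta\ge\beta/M$.

The case $M=\beta$, together with monotonicity, proves (a). Appendix A gives $\eta(2,3)\ge1/2$.

For general $M$, let $B$ be binomial with parameters $M$ and $\beta/N$, and let $i$ be a mode of $B$. Set $x_0=\mathbb P(B=i)$, set $x_w=0$ for $1\le w\le i$, and set $x_w=\beta^w/N^M$ for $w>i$. Then $b_j=\beta^j\,\mathbb P(B>i-j)$ for $j\ge1$, and $b_0=b_1/\beta$. So (3) holds.

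Adding an independent uniform variable on $[0,1]$ to $B$ gives a density bounded by $x_0$. Any such density has variance at least $1/(12x_0^2)$. Since $\operatorname{Var}B\le M/N$, we obtain $x_0\ge(1+12M/N)^{-1/2}$. This proves the lower bound in (c).

### B. Upper Bounds

For $0\le r\le M$, let $\theta_r=\beta r/(M+1-r)$. For an integer $d\ge1$, the constraints $\beta b_0\le b_1$ and $b_{d+1}\le\beta^{d+1}$ imply

$$\beta x_0\le\sum_{r=0}^M(1-\theta_r)\binom Mrx_{M+1-r},\qquad\sum_{r=0}^{M-d}\binom M{r+d}x_{M+1-r}\le\beta^{d+1}.$$

Suppose that $r+d\le M$ whenever $\theta_r<1$. Comparing coefficients gives

$$\eta\le\max_{r:\,\theta_r<1}(1-\theta_r)\,\theta_{r+1}\cdots\theta_{r+d}.\tag{24}$$

Let $\beta<M\le2\beta-1$ and $d=1$. Since $\theta_2>1$, only $r=0$ and $r=1$ occur. They give $\beta/M$ and $\frac\beta M\cdot\frac{2(M-\beta)}{M-1}\le\frac\beta M$. With (a), this proves the first part of (b).

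For $N=M=2$, put $p_j=x_j+x_{j+1}$, so that $b_j=p_j+p_{j+1}$. By (3), $p_{j+2}\ge p_j$. The even and odd subsequences therefore converge, to limits whose sum is at most $1$. These limits agree, because $x_{j+2}-x_j=p_{j+1}-p_j$ and $x$ is bounded. Hence $x_0\le p_0\le1/2$. Monotonicity completes (b), and gives $\eta\le1-1/N$ for all $M\ge N$.

Finally, let $\nu=(M+1)/N$. We show that $\eta\le4/\sqrt\nu$, which is trivial for $\nu\le16$. For $\nu>16$, take $d=\lceil\sqrt\nu/4\rceil\le\sqrt\nu/2$. If $\theta_r<1$, then $r<\nu$, so $r+d<\frac34(M+1)$. For $r\le s\le r+d$,

$$\theta_s-\theta_r=\frac{\beta(M+1)(s-r)}{(M+1-s)(M+1-r)}\le\frac{4d}\nu.$$

With $y=1-\theta_r$, the corresponding term in (24) is at most

$$y\,(1-y+4d/\nu)^d\le y\,e^{1-dy}\le1/d\le4/\sqrt\nu.$$

This completes (c). ∎

## Appendix C: Proof of Lemma 3

We use the notation of Section VI-A and identify the message alphabet with $\{\pm1\}$. Here $\ell=\ln2$. Let $s_n=1$ if $A_n$ takes its most likely value given $(S,Q_n,X_S)$, with ties broken by a fixed rule, and let $s_n=-1$ otherwise.

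**Each answer is nearly a uniform bit.** Call a value of $A_n$ *typical* if its probability given $Z$ lies in $(0.4,0.6)$. By Lemma 4,

$$\mathbb E\big[(1-\ln p(A_n))\,\mathbf 1_{A_n\text{ atypical}}\big]=O(\varepsilon).$$

The quantity $-\ln p(A_n|s_n)$ is zero at the most likely value, and is at most $-\ln p(A_n)$ at an atypical value. At a typical value other than the most likely one, it is at most $2.5\,p(A_n\text{ atypical})$. Hence $H(A_n|Z,s_n)=O(\varepsilon)$.

Since $h(M)\ge\ln2-\varepsilon$, it follows that $H(s_n|Z)=\ln2-O(\varepsilon)$ for both $n$. By Pinsker's inequality, $m_n:=\mathbb E[s_n|Z]$ satisfies $\mathbb Em_n^2=O(\varepsilon)$.

Let $\chi=X_{k_1}\cdots X_{k_j}$ and $\alpha_{n,j}=\mathbb E[s_n\chi|Z,\pi]$. For the observation $(Z,s_n)$, the component $u_{[j]}$ equals $c\chi$, where $c(1+s_nm_n)=s_n\alpha_{n,j}$. By (11),

$$\mathbb E(c-s_n\alpha_{n,j})^2=\mathbb E[m_n^2c^2]=o(\varepsilon).$$

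Put $\Psi(\alpha)=(\varphi(\alpha)+\varphi(-\alpha))/2$. Lemma 6, (13), and (15) give

$$\mu_j(Y_n)=\mathbb E\Psi(\alpha_{n,j})+o(\varepsilon).\tag{25}$$

**The two bits nearly differ by the demand.** By (6) and recoverability, each of $s_1,s_2,X_W$ has conditional entropy $O(\varepsilon)$ given $Z$ and the other two. Also, $I(s_1;X_W|Z)=O(\varepsilon)$. Let $\xi(z)$ be the sum of these four quantities conditioned on $Z=z$.

Consider the law of $(s_1,s_2,X_W)$ on the three-dimensional cube, given $Z=z$. By the entropy bounds, the lighter endpoint of every edge has mass at most $\xi(z)$. So the vertices of mass greater than $\xi(z)$ are pairwise nonadjacent.

If these vertices share a parity, the other parity class has mass at most $4\xi(z)$. Otherwise they form an antipodal pair, and $s_1X_W$ is constant except with probability $6\xi(z)$. Since $X_W$ is uniform and $I(s_1;X_W|Z=z)\le\xi(z)$, this forces $\xi(z)$ to exceed an absolute positive constant. In either case, there is a sign $\sigma(z)$ such that $s_2=\sigma s_1X_W$ except with conditional probability $O(\xi(z))$. Therefore

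$$\mathbb P(s_2\ne\sigma s_1X_W)=O(\varepsilon).$$

**Conclusion.** Let $\alpha'=\mathbb E[s_1X_W\chi|Z,\pi]$. Apply Bessel's inequality to $s_2-\sigma s_1X_W$, given $Z$, and average over the $j$-subsets of $\mathcal I$. This gives

$$\mathbb E(\alpha_{2,j}-\sigma\alpha')^2\le\frac{4\,\mathbb P(s_2\ne\sigma s_1X_W)}{\binom{\kappa-1}j}=o(\varepsilon).$$

The bit $s_1$ is a function of $(S,Q_1,X_{[K]})$. By privacy, given $S$, both $\{W\}\cup V_j$ and $V_{j+1}$ are uniform $(j+1)$-subsets of $[K]\setminus S$, independent of $(Q_1,X_S)$. Hence $\alpha'$ has the same law as $\alpha_{1,j+1}$.

Since $\Psi$ is even, (13) and (25) give $\mu_j(Y_2)=\mu_{j+1}(Y_1)+o(\varepsilon)$. Exchanging the two servers and averaging yields $b_j=b_{j+1}+o(1)$. ∎
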